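\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\newcommand{\Dout}{D_{\rm out}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\RCut}{RCut}
\DeclareMathOperator{\NCut}{NCut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf Global Optimality, Graph Cuts, and Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering is a relaxation of two NP-hard problems, the minimum ratio cut and the minimum normalized cut. We ask when it solves them exactly. For the stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, in the connected regime, the answer is a sharp threshold. If $\sqrt\alpha-\sqrt\beta>\sqrt2$, the signs of the Fiedler vector give the unique global minimizer of both objectives. Below the threshold, and off one exceptional curve, neither version of the algorithm minimizes its objective. The positive half does not need block structure. It holds, with the same constant, for communities with general internal geometry, including slowly mixing ones whose eigengap is polynomially smaller than the noise. Both the output of the algorithm and a certificate of its optimality come from one theorem on matrix pencils built from the Laplacian.
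\end{abstract}

\section{Introduction}

A standard way to split a network in two is to cut few edges while keeping both sides large. The ratio cut~\cite{HK} and the normalized cut~\cite{SM} make this precise, and both are NP-hard to minimize. Spectral clustering drops the integrality constraint, computes the Fiedler vector of a graph Laplacian, and rounds it by taking signs~\cite{vL}. Nothing in this derivation says that the rounded vector solves the original problem.

Deng, Ling and Strohmer~\cite{DLS} asked on which graphs spectral clustering finds both the globally optimal partition and the hidden communities. They settled the part about communities for the stochastic block model $\mathcal G(n,p,q)$. This model has two communities of size $n/2$ and independent edges, present with probability $p=\alpha\log n/n$ inside a community and $q=\beta\log n/n$ across. They showed that the communities are recovered exactly when $\sqrt\alpha-\sqrt\beta>\sqrt2$, which is the information-theoretic limit~\cite{ABH,MNS}.

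This paper treats the part about optimality. Is the output of spectral clustering the global minimizer of the objective that it relaxes? Can it remain so below the limit, where the minimizer still exists but is no longer the planted partition? And does the answer depend on the communities being Erd\H{o}s--R\'enyi graphs?

\subsection{Related work and our contributions}

The closest results on optimality are deterministic. Let $\dout(x)$ be the number of neighbors of $x$ outside its cluster, let $L_i$ be the Laplacian of the $i$th cluster, and consider the ratio
\begin{equation}\label{eq:ratio}
\max_x\dout(x)\big/\min_i\lambda_2(L_i).
\end{equation}
Ling and Strohmer~\cite{LS} proved that a semidefinite program finds the minimum ratio cut if this ratio is below $1/4$. Boedihardjo, Deng and Strohmer~\cite{BDS} proved that the partition is optimal if it is at most $1/2$, and that spectral clustering finds it if the ratio is at most $c/\log n$. In the block model the first two conditions force $\alpha\ge2\beta$, although recovery is possible with $\alpha/\beta$ arbitrarily close to one. The third never holds for $\beta>0$. For clusters with $\lambda_2(L_i)<1$, a single crossing edge violates all three.

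For the minimum bisection in the block model, optimality down to the threshold is known~\cite{ABH,MNS}. It is certified by a matrix that goes back to Boppana~\cite{Bop,HWX,Ban}, and we use the same matrix. Ratio and normalized cuts must also compete with partitions of every other size.

Entrywise eigenvector analysis usually rests on the leave-one-out method~\cite{AFWZ,DLS,Lei}, which needs an eigengap at least as large as the spectral norm of the noise in the adjacency matrix. Bhaskara et al.~\cite{BJK} extended it to nonhomogeneous internal probabilities of bounded ratio, with a non-sharp constant. These results concern recovery rather than cut objectives.

Our contributions are the following.
\begin{enumerate}[(i)]
\item We find the threshold at which spectral clustering solves the ratio cut and normalized cut problems in the block model (Theorem~\ref{thm:sharp}). The negative half does not follow from the impossibility of recovery, because it compares the output with the optimal partition and not with the planted one.
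\item We prove the positive half, with the same constant, for a general class of planted models (Theorem~\ref{thm:general}). The expected adjacency matrix may have full rank, and the eigengap may tend to zero polynomially.
\item We give a deterministic certificate of ratio cut optimality (Theorem~\ref{thm:cert}) that holds throughout this range.
\end{enumerate}

The main tool is Theorem~\ref{thm:pencil}. Its proof adapts Stein's method for concentration~\cite{Cha}, the continuity argument of local laws~\cite{ESY}, and the edge-by-edge sensitivity estimates of stochastic homogenization~\cite{GO}. As in spectral sparsification~\cite{SS}, errors are measured relative to the expected Laplacian. The approximation~\eqref{eq:expansion} to the Fiedler vector is the one introduced in~\cite{DLS} for the block model. The negative result uses a planting argument, a device familiar from~\cite{AC}.

\subsection{Organization of our paper}
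Section~\ref{s:prelim} sets up the cut problems and the model. Section~\ref{s:main} states the results, and Section~\ref{s:ex} checks their hypotheses in three families of examples. Section~\ref{s:proof} contains the proofs.

\subsection{Notation}
We write $\ones$ for the all-ones vector, $J=\ones\ones^\top$, $\ee_x$ for a coordinate vector, and $A_x$ for the $x$th column of $A$. Products and absolute values of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|M\|_\infty$ is the largest absolute row sum of a matrix $M$. The transpose $\top$ never conjugates. We put $\ell=\log n$, take $n$ large, and write w.h.p.\ for ``with probability $1-o(1)$''. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

\section{Preliminaries}\label{s:prelim}

\subsection{Graph cuts and spectral clustering}
Let $A$ be the adjacency matrix of a graph without loops. Put $d=A\ones$, $D=\diag(d)$, $L=D-A$, $\vol(W)=\sum_{x\in W}d_x$ and $\vol=\ones^\top d$. We identify a partition $\{W,W^c\}$ with a nonconstant vector $f\in\{\pm1\}^n$, up to sign. It cuts $\cut(W)=f^\top Lf/4$ edges. With $t=|\ones^\top f|/n$ and $t_D=|d^\top f|/\vol$, the two objectives are
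\begin{align*}
\RCut(f)&=\frac{\cut(W)}{|W|}+\frac{\cut(W)}{|W^c|}=\frac{f^\top Lf}{n(1-t^2)},\\
\NCut(f)&=\frac{\cut(W)}{\vol(W)}+\frac{\cut(W)}{\vol(W^c)}=\frac{f^\top Lf}{\vol\cdot(1-t_D^2)}.
\end{align*}
An eigenpair of $(L,N)$ is a solution of $Lu=\lambda Nu$. The \emph{Fiedler vector} belongs to the second smallest eigenvalue and is taken with $\ones^\top Nu=0$. Spectral clustering returns the partition into $\{u\ge0\}$ and $\{u<0\}$. It is \emph{unnormalized} if $N=I$, and \emph{normalized} if $N$ is a multiple of $D$.

\subsection{Planted models}
Let $V_1,V_2$ be communities of size $n/2$, and let $z$ equal $1$ on $V_1$ and $-1$ on $V_2$. Split each degree as $d_x=\din(x)+\dout(x)$, counting neighbors inside and outside the community of $x$. Let $\Dout=\diag(\dout)$. Then $Lz=2\Dout z$.

In a \emph{planted model} the edges are independent with probabilities $p_{xy}$, subject only to the condition that $\E\dout(x)=b$ is the same for all $x$. We write $a_x=\E\din(x)$ and $a=\min_xa_x$. The model is \emph{regular} if $a_x=a$ for all $x$, and then $d^*=a+b$ is the expected degree. Let $A^*=\E A$ and $L^*=\E L$, so that $L^*\ones=0$ and $L^*z=2bz$. The projection onto these two eigenvectors is $\Pi=(J+zz^\top)/n$.

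\subsection{Perturbation theory}
We need three standard facts. The first is a form of the Davis--Kahan theorem~\cite{DK}.

\begin{lemma}\label{lem:DK}
Let $N$ be diagonal with entries in $[1/C,C]$, and let $(\lambda,u)$ be an eigenpair of $(L,N)$. Suppose all other eigenvalues are at distance at least $g$ from $\lambda'$, and let $r=(L-\lambda'N)u'$. Then $u'=\theta u+w$ with $\|w\|\le C\|r\|/g$ and $|\lambda-\lambda'|\,\|\theta u\|\le C\|r\|$.
\end{lemma}

Indeed, if $u'=\sum_ic_iu_i$ in an $N$-orthonormal eigenbasis, then $\sum_ic_i^2(\lambda_i-\lambda')^2=r^\top N^{-1}r$.

\begin{lemma}\label{lem:inertia}
Let the symmetric matrix $H$ have exactly two negative eigenvalues. If $w_1^\top Hw_2=0$ and $w_i^\top Hw_i<0$ for $i=1,2$, then
$H\succeq\sum_{i=1}^2 Hw_iw_i^\top H/(w_i^\top Hw_i)$.
\end{lemma}

This holds because, by the law of inertia, $H$ is nonnegative on the $H$-orthogonal complement of $w_1$ and $w_2$.

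\begin{lemma}[{\cite[Theorem 5.2]{LR}}]\label{lem:LR}
If the edges are independent and $\max p_{xy}=O(\ell/n)$, then $\|A-A^*\|\le C\sqrt\ell$ w.h.p.
\end{lemma}

\section{Main results}\label{s:main}

We first reduce optimality to two matrix inequalities. We then state one theorem that controls both these inequalities and the Fiedler vectors. The results on spectral clustering follow in Sections~\ref{s:global} and~\ref{s:sharp}.

\subsection{A certificate for the minimum ratio cut}\label{s:cert}

\begin{theorem}\label{thm:cert}
Let $z$ be a bisection of any graph, and let $\hat\lambda=\RCut(z)$. Suppose there are $\gamma_1,\gamma_2>0$ such that
\begin{align}
L-2\Dout+(\hat\lambda+2\gamma_1)J/n&\succeq\gamma_1(I-zz^\top/n),\label{eq:C1}\\
L+2\gamma_2\,zz^\top/n&\succeq(\hat\lambda+\gamma_2)(I-J/n).\label{eq:C2}
\end{align}
Then $z$ is the unique minimizer of the ratio cut.
\end{theorem}

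Each condition is a linear matrix inequality in one unknown, and involves only the graph and the partition to be tested. The first excludes fairly balanced competitors, and the second excludes unbalanced ones. Unlike~\eqref{eq:ratio}, condition~\eqref{eq:C1} weighs $\dout(x)$ against the degree of the same vertex $x$.

\subsection{Entrywise analysis of Laplacian pencils}\label{s:pencil}

In this subsection the entries of $A$ above the diagonal are arbitrary independent random variables in $[0,1]$, with means $p_{xy}$. A \emph{mass} is a diagonal matrix $S$ of the form
\[
S_{xx}=s_0+\sum_yc_{xy}A_{xy},\qquad s_0\ge0,\quad c_{xy}=c_{yx}\in[0,2],
\]
such that $\E S=sI$ for some $s>0$. Let $K=L^*+sI$ and $k_x=K_{xx}$. We assume that, for a constant $\Gamma\ge1$,
\begin{equation}\label{eq:hyp}
\min_xk_x\ge c\ell,\qquad \tau:=\max_{x\ne y}(K^{-1})_{xy}=o(1/\ell),\qquad \max_{|\zeta|=1}\|(L^*-\zeta sI)^{-1}K\|_\infty\le\Gamma .
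\end{equation}
Order the pairs of vertices arbitrarily. Let $A^{(m)}$ agree with $A$ on the first $m$ pairs and with $A^*$ on the others. Fix $\kappa\in(0,1)$, and let $\mathcal D$ be the event that the degrees and masses of every $A^{(m)}$ satisfy
\[
d_x-S_{xx}\ge\kappa k_x\quad\text{and}\quad d_x\le k_x/\kappa\qquad\text{for all }x.
\]

\begin{theorem}\label{thm:pencil}
Assume~\eqref{eq:hyp}, and let $f$ be a deterministic vector with $\|f\|_\infty\le1$. On $\mathcal D$, outside an event of probability $O(n^{-2})$, the following hold.
\begin{enumerate}[(i)]
\item The matrix $L-\zeta S$ is invertible whenever $|\zeta|=1$, and $L-S$ has the same number of negative eigenvalues as $L^*-sI$.
\item The vectors $v=s(L-\zeta S)^{-1}f$ and $v^*=s(L^*-\zeta sI)^{-1}f$ satisfy, uniformly in $|\zeta|=1$,
\[
\max_x\frac{|A_x^\top(v-v^*)|}{k_x}+\frac{|f^\top(v-v^*)|}{n}=o(1).
\]
\end{enumerate}
\end{theorem}

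No hypothesis compares $s$ with $\|L-L^*\|$. We apply the theorem with $s=2b+\gamma$, for a small $\gamma>0$, to three masses:
\begin{center}
\begin{tabular}{lll}
mass $S$ & object controlled & $\mathcal D$ requires, with a margin\\ \hline
$sI$ & unnormalized Fiedler vector & $d_x>2b$\\
$sD/d^*$ & normalized Fiedler vector & $d_x>0$\\
$2\Dout+\gamma I$ & inequality~\eqref{eq:C1} & $\din(x)>\dout(x)$
\end{tabular}
\end{center}
The three masses have the same expectation, so they share the hypotheses~\eqref{eq:hyp}. In each case the only remaining obstruction sits at a single vertex.

\subsection{Global optimality}\label{s:global}

Consider a planted model for which there are constants $\delta,C_0>0$ and a rate $\mu=\mu_n>0$ such that:
\begin{itemize}
\item[] \textbf{(B1)} $\mu\ge(2+\delta)b$, and $\|e^{-tL^*}(I-\Pi)\|_\infty\le C_0e^{-\mu t}$ for all $t\ge0$;
\item[] \textbf{(B2)} the off-diagonal entries of $(L^*+\mu I)^{-1}$ are uniformly $o(1/\log n)$;
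\item[] \textbf{(B3)} $\sqrt a-\sqrt b\ge\sqrt{(1+\delta)\log n}$.
\end{itemize}
Condition (B1) says that the random walk on the expected graph forgets its position within a community faster than it forgets the community. Condition (B2) says that, in time $1/\mu$, the walk spends little time at any given vertex other than its starting point. The entries in (B2) are at most $1/(a\mu)$, by Section~\ref{s:green}, so (B2) follows from (B3) whenever $\mu\to\infty$. In the block model, (B3) is the condition $\sqrt\alpha-\sqrt\beta>\sqrt2$.

\begin{theorem}\label{thm:general}
Under (B1)--(B3) the following hold w.h.p.
\begin{enumerate}[(i)]
\item Unnormalized spectral clustering returns $z$. The certificate~\eqref{eq:C1}--\eqref{eq:C2} holds, so $z$ is the unique minimizer of the ratio cut.
\item If the model is regular, normalized spectral clustering also returns $z$, and $z$ is the unique minimizer of the normalized cut.
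\end{enumerate}
\end{theorem}

\subsection{The sharp threshold}\label{s:sharp}

We now return to $\mathcal G(n,\alpha\ell/n,\beta\ell/n)$ with constants $\alpha>\beta>0$. We assume $\alpha+\beta>2$, since for $\alpha+\beta<2$ the graph is disconnected w.h.p.\ and has a cut of size zero. The lower tail of a degree is governed by
\[
\mathcal I(t)=t\log\frac{2t}{\alpha+\beta}-t+\frac{\alpha+\beta}2 .
\]
The inequality $\mathcal I(\beta)>1$ is the eigenvalue separation condition (A1) of~\cite{DLS}.

\begin{theorem}\label{thm:sharp}
Let $\alpha>\beta>0$ and $\alpha+\beta>2$.
\begin{enumerate}[(i)]
\item If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then w.h.p.\ both versions of spectral clustering return the same partition, and it is the unique minimizer of both the ratio cut and the normalized cut.
\item If $\sqrt\alpha-\sqrt\beta<\sqrt2$, then w.h.p.\ normalized spectral clustering does not minimize the normalized cut. If also $\mathcal I(\beta)\ne1$, then w.h.p.\ unnormalized spectral clustering does not minimize the ratio cut.
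\end{enumerate}
\end{theorem}

The reason for (ii) is as follows. A nearly balanced optimal cut places each vertex with the majority of its neighbors. The Fiedler vector follows a weighted majority, in which a neighbor $y$ has weight $|u_y|$. Below the threshold many votes are decided by one edge, and the weights overturn some of them.

We do not treat the curves $\sqrt\alpha-\sqrt\beta=\sqrt2$ and $\mathcal I(\beta)=1$. Part (ii) is proved only for the block model and for rounding by signs.

\section{Examples}\label{s:ex}

In each example we assume (B3) and verify (B1) and (B2).

\paragraph{Block models with extra internal edges.}
Let $p_{xy}=q$ across the communities and $p_{xy}\in[p,1]$ inside, with $p=\alpha\ell/n$ and $q=\beta\ell/n$. Let $L'$ be the Laplacian of the internal surpluses $p_{xy}-p$, and let $\mu=n(p+q)/2$. Then $e^{-tL^*}(I-\Pi)=e^{-\mu t}e^{-tL'}(I-\Pi)$, and $e^{-tL'}$ is stochastic. So (B1) holds with $C_0=2$, and (B2) holds because $\mu\to\infty$. Theorem~\ref{thm:general}(i) therefore applies whenever $\sqrt\alpha-\sqrt\beta>\sqrt2$, whatever the surpluses are.

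\paragraph{Bounded kernels.}
Take any regular model with $\max p_{xy}=O(a/n)$. This allows sub-communities, latent positions and non-uniform crossing edges. Let $\lambda$ be the smallest eigenvalue of $L^*$ on the range of $I-\Pi$, and assume the ordinary eigengap condition $\lambda\ge(2+2\delta)b$ with $\lambda\to\infty$. By Cauchy--Schwarz, $\|A^*e^{-rL^*}(I-\Pi)\|_\infty\le Cd^*e^{-\lambda r}$. Also $\lambda(1-2/n)\le L^*_{xx}=d^*$. The identity
\[
e^{-tL^*}=e^{-d^*t}I+\int_0^te^{-d^*(t-r)}A^*e^{-rL^*}\,dr
\]
now gives (B1) with $\mu=\frac{2+\delta}{2+2\delta}\lambda$. Since $\mu\to\infty$, (B2) holds too.

\paragraph{Geometric communities.}
Let each community be the torus $(\mathbb Z/R\mathbb Z)^3$. Join points at sup-distance at most $r\le R/\ell$ with a common probability, and add crossing edges uniformly. By Fourier analysis, the expected Laplacian of one torus has eigenvalues
\[
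\lambda_\xi=\Theta\big(a\min\{1,r^2|\xi|^2/R^2\}\big),\qquad \xi\in\mathbb Z^3\cap(-R/2,R/2]^3 .
\]
Let $\lambda=\Theta(ar^2/R^2)$ be its spectral gap. Assume $\lambda\ge(1+\delta)b$ and put $\mu=\lambda+b$. For $t\ge1/\lambda$,
\[
\|e^{-tL^*}(I-\Pi)\|_\infty^2\le e^{-2bt}\sum_{\xi\ne0}e^{-2t\lambda_\xi}\le Ce^{-2\mu t},
\]
and for $t\le1/\lambda$ the norm is at most $2e^{-bt}$. This gives (B1).

For (B2), write $L^*+\mu I=kI-A^*$. Its inverse is $I/k+A^*/k^2+A^*(L^*+\mu I)^{-1}A^*/k^2$. The last matrix is positive semidefinite with constant diagonal, so its entries are at most its trace divided by $n$. Frequencies with $|\xi|>R/r$ contribute at most $C\tr((A^*)^2)/(na^3)\le C/a^2$. The others contribute at most $C(R/r)/(n\lambda)\le C/(ar^3)\le C/a^2$. This gives (B2).

The constant in the assumption $\lambda\ge(1+\delta)b$ is natural, because for $\lambda<b$ the vector $z$ is not the Fiedler vector even of $L^*$. The eigengap here can be as small as $n^{-2/3+o(1)}$. When $b=o(\ell)$, condition (B3) only asks that $a$ exceed the connectivity threshold $\log n$ by a constant factor.

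\section{Proofs}\label{s:proof}

\subsection{Proofs for Section~\ref{s:cert}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cert}]
Let $f\ne\pm z$ be a partition. Put $t=|\ones^\top f|/n<1$ and $m=|z^\top f|/n<1$. The sum $t+m$ is the larger of the absolute means of $f$ on $V_1$ and on $V_2$, so $t+m\le1$. We must show that $\Delta:=f^\top Lf/n-\hat\lambda(1-t^2)$ is positive.

Since $2f^\top\Dout f=2\tr\Dout=n\hat\lambda$, inequality~\eqref{eq:C1} gives $\Delta\ge\gamma_1(1-m^2-2t^2)$. This is positive for $t=0$, and it is at least $\gamma_1t(2-3t)>0$ for $0<t<2/3$. Inequality~\eqref{eq:C2} gives $\Delta\ge\gamma_2(1-t^2-2m^2)\ge\gamma_2(1-t)(3t-1)$, which is positive for $t>1/3$.
\end{proof}

\subsection{Proofs for Section~\ref{s:pencil}}\label{s:green}

We view $A$ as a point of the cube with one coordinate $A_e\in[0,1]$ for each pair $e$. For a function $Y$ on the cube, $\partial_eY(A)$ denotes the supremum of $|Y(A')-Y(A)|$ over all $A'$ that differ from $A$ only at $e$. The first lemma is a tail bound for centered sums whose coefficients may depend on the whole graph. Its hypotheses are needed only on a subset of the cube.

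\begin{lemma}\label{lem:stein}
Let the $A_e\in[0,1]$ be independent with means $p_e$, and let $\eps,\theta>0$. Let $\mathcal Y$ be a finite family of functions with values in $(-\infty,\infty]$, and put $\mathcal S=\{\max_{Y\in\mathcal Y}Y\le2\}$. Let $X_e$ be real functions, bounded on $\mathcal S$. Suppose that on $\mathcal S$ we have $\sum_e(A_e-p_e)X_e\ge\eps$ and, for every $Y\in\mathcal Y$,
\begin{equation}\label{eq:stein}
\max_e\partial_eY\le\frac12,\qquad
\sum_ep_e\Big[\partial_eX_e+(|X_e|+\partial_eX_e)(e^{\theta\partial_eY}-1)\Big]\le\frac\eps4 .
\end{equation}
Then $\PP(\max_{Y\in\mathcal Y}Y\le1)\le2(|\mathcal Y|+1)e^{-\theta/2}$.
\end{lemma}

\begin{proof}
Add the constant function $1$ to $\mathcal Y$; it also satisfies~\eqref{eq:stein}. Put
\[
\Phi=\Big(\sum_Ye^{\theta(Y-1)}\Big)^{-1},\qquad \Psi=(\Phi-e^{-\theta/2})_+ .
\]
Where $\Psi>0$, every $Y$ is below $3/2$, so changing one coordinate cannot lead out of $\mathcal S$. Hence $\partial_e(X_e\Psi)=0$ outside $\mathcal S$.

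On $\mathcal S$, define the probability weights $\pi_Y=\Phi e^{\theta(Y-1)}$ and let $T_e=\sum_Y\pi_Y(e^{\theta\partial_eY}-1)$. Use primes for values after a change at $e$. Then $\Phi/\Phi'=\sum_Y\pi_Ye^{\theta(Y'-Y)}\le1+T_e$, and Jensen's inequality gives $\Phi'/\Phi\le1+T_e$. Thus $|\Psi'-\Psi|\le T_e\Phi$ and $\Psi'\le(1+T_e)\Phi$, so
\[
\partial_e(X_e\Psi)\le\Phi\big[\partial_eX_e+(|X_e|+\partial_eX_e)T_e\big].
\]
Averaging~\eqref{eq:stein} with the weights $\pi_Y$ gives $\sum_ep_e\partial_e(X_e\Psi)\le\eps\Phi/4$.

Let $A'$ be obtained by resampling $A_e$ independently. For bounded $Z$,
\[
\E[(A_e-p_e)Z(A)]=\E[(A_e'-p_e)(Z(A')-Z(A))]\le2p_e\,\E\,\partial_eZ .
\]
Take $Z=X_e\Psi$ and sum over $e$. This gives $\eps\,\E\Psi\le\frac\eps2\E\Phi\le\frac\eps2(\E\Psi+e^{-\theta/2})$, and hence $\E\Phi\le2e^{-\theta/2}$. Finally, where all $Y\le1$, the sum $1/\Phi$ is at most its number of terms.
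\end{proof}

\subsubsection*{The Green function}
Fix $\zeta$ with $|\zeta|=1$. Put $H=L-\zeta S$, $H^*=L^*-\zeta sI$, $G=H^{-1}$ and $G^*=(H^*)^{-1}$. For $e=\{y,w\}$ define
\begin{align*}
M_e&=(\ee_y-\ee_w)(\ee_y-\ee_w)^\top-\zeta c_e(\ee_y\ee_y^\top+\ee_w\ee_w^\top),\\
|v|_e^2&=|v_y-v_w|^2+c_e(|v_y|^2+|v_w|^2),
\end{align*}
and write $h(e)=h_y+h_w$ for a vector $h\ge0$. Then $H=H^*+\sum_e(A_e-p_e)M_e$, and
\[
|\phi^\top M_ev|\le|\phi|_e|v|_e,\qquad |v|_e\le3\max(|v_y|,|v_w|),\qquad\|M_ev\|_1\le3|v|_e .
\]

Let $g^x=K^{-1}\ee_x$. By the maximum principle $g^x\ge0$, and $K\ones=s\ones$ gives $\|g^x\|_1=1/s$. For $y\ne x$ we have $k_yg^x_y=\sum_wp_{yw}g^x_w\le1/s$. With $s=\mu$, this is the bound quoted after (B3). From $K\ee_x=k_x\ee_x-A^*_x$ we get
\begin{equation}\label{eq:split}
g^x=\ee_x/k_x+h^x,\qquad h^x=\sum_y\frac{p_{xy}}{k_x}g^y,\qquad 0\le h^x\le\tau .
\end{equation}
Define the weighted energies $Q_x(v)=\sum_ep_eh^x(e)|v|_e^2$ and the norm $[v]=\|v\|_\infty+\max_xQ_x(v)^{1/2}$.

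\begin{lemma}\label{lem:green}
For every vertex $x$ and all $v,v'\in\mathbb C^n$:
\begin{enumerate}[(i)]
\item $\sum_ep_e\,g^x(e)\,|v|_e|v'|_e\le C[v][v']$;
\item $\sum_ep_e|g^x|_e|v|_e\le C\sqrt\ell\,[v]$;
\item $Q_x(v)=2\re\,(h^x\bar v)^\top H^*v+\sum_y\omega^x_y|v_y|^2$, where $\omega^x$ is a deterministic vector with $\|\omega^x\|_1\le6$ and $|\omega^x_y|\le4\tau k_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=g^x$ and $h=h^x$, and note that $\sum_wp_{yw}c_{yw}\le s$.

(i) By~\eqref{eq:split}, $\sum_ep_eg(e)|v|_e^2\le Q_x(v)+9\|v\|_\infty^2$. Now use Cauchy--Schwarz.

(ii) Let $W_e=g(e)+2n^{-2}$. Pair the equation $Kg=\ee_x$ with the nonnegative vector $\log(1+n^2g)$, and use $(t-t')\log(t/t')\ge(t-t')^2/(t+t')$. This gives
\[
\sum_{e=\{y,w\}}p_e(g_y-g_w)^2/W_e\le\log(1+n^2g_x)\le C\ell .
\]
Also $\sum_ep_ec_eg(e)\le s\|g\|_1=1$. Hence $\sum_ep_e|g|_e^2/W_e\le C\ell$. By (i), $\sum_ep_eW_e|v|_e^2\le C[v]^2$, and Cauchy--Schwarz finishes the proof.

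(iii) Expanding edge by edge,
\[
2\re\,(h\bar v)^\top L^*v=\sum_{e=\{y,w\}}p_eh(e)|v_y-v_w|^2+\sum_y(L^*h)_y|v_y|^2 .
\]
So the identity holds with $\omega^x_y=-(L^*h)_y+2s(\re\zeta)h_y+\sum_wp_{yw}c_{yw}(h_y+h_w)$. Since $\|Kh\|_1\le1$ and $s\|h\|_1\le1$, each of the three terms has $1$-norm at most $2$. The entrywise bound follows from $0\le h\le\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pencil}]
Define $\tau'$, $\eps$ and $\sigma$ by
\[
\tau'=\tau+\ell^{-2},\qquad \tau'\ell=\exp(-2\eps^{-5}),\qquad\sigma=\eps^3/\ell .
\]
Then $\eps\to0$, while $\tau'\ell$ and $1/\ell$ are smaller than every fixed power of $\eps$. In particular $\tau'=o(\sigma)$. Until the end of Step 6, $\zeta$ is fixed.

\medskip\noindent\emph{Step 1: controls and statistics.}
For $0\le j\le n$ define test vectors $\nu^j$, right-hand sides $r^j$ and solutions $v^j$ by
\[
\nu^0=f/n,\quad r^0=sf;\qquad\nu^j=A_j/k_j,\quad r^j=\nu^j/\sigma\ \ (j\ge1);\qquad v^j=Gr^j .
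\]
Let $B=6\Gamma/\kappa^2$. The \emph{degree controls} and the \emph{vector controls} are, respectively, the functions
\[
3-\frac{2(d_x-S_{xx})}{\kappa k_x},\quad\frac{\kappa d_x}{k_x}\qquad\text{and}\qquad\frac{|v^j_x|}{B},\quad\frac{Q_x(v^j)^{1/2}}{8B}.
\]
The vector controls are $+\infty$ where $H$ is singular. Let $\mathcal G_t$ be the set where all controls are at most $t$. The event $\mathcal D$ says that the degree controls are at most $1$ at every $A^{(m)}$.

Where the degree controls are at most $3$, \eqref{eq:split} gives
\begin{equation}\label{eq:nu}
\|\nu^j\|_1\le C,\qquad\|\nu^j\|_\infty\le C/\ell,\qquad\|K^{-1}|\nu^j|\|_\infty\le C\tau' .
\end{equation}
It follows that $\|K^{-1}|r^j|\|_\infty\le1$ for $j\ge1$, and the same is clear for $j=0$. Hence
\begin{equation}\label{eq:r}
|r^j_y|\le k_y,\qquad\|h^xr^j\|_1\le1,\qquad\|G^*r^j\|_\infty\le\Gamma .
\end{equation}
The \emph{statistics} are
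\begin{align*}
F_{x,j}&=(\nu^x)^\top(v^j-G^*r^j)&&(0\le x,j\le n),\\
\tilde F_{x,j}&=\re\,(h^x\bar v^j)^\top(r^j-H^*v^j)&&(1\le x\le n,\ 0\le j\le n).
\end{align*}
By Lemma~\ref{lem:green}(iii),
\begin{equation}\label{eq:Q}
Q_x(v^j)=2\re\,(h^x\bar v^j)^\top r^j-2\tilde F_{x,j}+\sum_y\omega^x_y|v^j_y|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: small statistics improve the controls.}
Suppose that $H$ is invertible, the degree controls are at most $1$, and all statistics have modulus at most $1$. We claim that all vector controls are at most $1/2$. The $x$th row of $Hv^j=r^j$ reads
\[
H_{xx}v^j_x=r^j_x+k_x\big((\nu^x)^\top G^*r^j+F_{x,j}\big).
\]
Here $|H_{xx}|\ge d_x-S_{xx}\ge\kappa k_x$ and $\|\nu^x\|_1\le1/\kappa$. So $|v^j_x|\le(2+\Gamma/\kappa)/\kappa\le B/2$. Then~\eqref{eq:Q} gives $Q_x(v^j)\le2B+2+6B^2\le16B^2$, as claimed.

\medskip\noindent\emph{Step 3: changing one edge.}
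In this step and the next, $A\in\mathcal G_2$, so that $[v^j]\le C$ for all $j$. From $H\ee_w=H_{ww}\ee_w-A_w$ we get $G\ee_w=(\ee_w+\sigma k_wv^w)/H_{ww}$. Since $|H_{ww}|\ge\kappa k_w/2$ and $Q_x(\ee_w)\le6\tau k_w$,
\begin{equation}\label{eq:G}
|G_{xw}|\le C\Big(\sigma+\frac{1_{x=w}}{k_x}\Big)\le\frac C\ell,\qquad Q_x(G\ee_w)^{1/2}\le C\Big(\sigma+\sqrt{\tau/\ell}\Big)\le C\sigma .
\end{equation}
Put $\chi_{x,e}=1_{x\in e}/k_x$ and $\chi_{0,e}=0$. Then $\chi_{x,e}\le C/\ell$ and $\sum_ep_e\chi_{x,e}\le1$.

Change $A_e$ by $t\in[-1,1]$, and mark the new quantities with primes. The matrix $H'=H(I+tGM_e)$ is invertible, because $\|GM_e\|_\infty\le C/\ell$. For $v=v^j$ and $r=r^j$ we have
\[
v'-v=G\psi,\qquad\psi=r'-r-tM_ev' .
\]
The vector $\psi$ is supported on $e$, and $\|\psi\|_1\le\chi_{j,e}/\sigma+3|v|_e+C\|\psi\|_1/\ell$. Therefore
\begin{equation}\label{eq:psi}
\|\psi\|_1\le C(|v|_e+\chi_{j,e}/\sigma)\le C\eps^{-3},\qquad\|v'-v\|_\infty\le C\|\psi\|_1/\ell=o(1).
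\end{equation}
Call a vector $\omega$ \emph{diffuse} if $\|\omega\|_1\le C$ and $|\omega_y|\le C\sigma k_y$ for all $y$. The vectors $\nu^x$, $h^xr^j$ and $\omega^x$ are diffuse, by~\eqref{eq:nu}, \eqref{eq:r} and Lemma~\ref{lem:green}. For diffuse $\omega$, \eqref{eq:G} and~\eqref{eq:psi} give
\begin{equation}\label{eq:diffuse}
\|\omega(v'-v)\|_1+Q_x(v'-v)^{1/2}\le C\sigma\|\psi\|_1\le C(\sigma|v|_e+\chi_{j,e}).
\end{equation}

Call a function $Y$ \emph{tame} if there are indices $x,j$ such that, on $\mathcal G_2$ and for all $e$,
\begin{equation}\label{eq:tame}
\partial_eY\le C\sigma|v^j|_e+C\eps^{-3}(\chi_{j,e}+\chi_{x,e}).
\end{equation}
All controls and statistics are tame. This is clear for the degree controls. For the vector controls it follows from~\eqref{eq:G}--\eqref{eq:diffuse}. For $\tilde F_{x,j}$, apply~\eqref{eq:diffuse} to the other three terms of~\eqref{eq:Q}; the change in $r$ adds at most $C\tau\chi_{j,e}/\sigma$. For $F=F_{x,j}$, put $\nu=\nu^x$ and $\phi=G^*\nu$. Then $\|\phi\|_\infty\le C\tau'$ by~\eqref{eq:nu}, and
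\[
F'-F=(\nu'-\nu)^\top(v'-G^*r')+\nu^\top(v'-v)-\phi^\top(r'-r).
\]
The three terms are bounded by $C\chi_{x,e}$, by~\eqref{eq:diffuse}, and by $C\tau'\chi_{j,e}/\sigma$.

\medskip\noindent\emph{Step 4: the statistics are centered sums.}
Since $r-H^*v=\sum_e(A_e-p_e)M_ev$, each statistic has the form $\sum_e(A_e-p_e)X_e$. We claim that on $\mathcal G_2$, for every $i$,
\begin{equation}\label{eq:X}
|X_e|+\partial_eX_e\le C\tau',\qquad\sum_ep_e\,\partial_eX_e\le C\ell^{-1/2},\qquad\sum_ep_e|X_e||v^i|_e\le C .
\end{equation}

For $F_{x,j}$ we have $X_e=-\phi^\top M_ev$, and we put $\xi_e=|\phi|_e$. Since $\|\phi'-\phi\|_\infty\le C\chi_{x,e}/\ell$,
\[
|X_e'-X_e|\le C\xi_e\|v'-v\|_\infty+C\chi_{x,e}/\ell .
\]
For $\tilde F_{x,j}$ we have $X_e=\re\,(h\bar v)^\top M_ev$ with $h=h^x$, and we put $\xi_e=|h|_e+h(e)|v|_e$. The product rule gives $|h\bar v|_e\le\|v\|_\infty|h|_e+h(e)|v|_e\le C\xi_e$. Hence
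\[
|X_e'-X_e|\le|h\bar v|_e|v'-v|_e+|h(\bar v'-\bar v)|_e|v'|_e\le C\xi_e\|v'-v\|_\infty+Ch(e)\|v'-v\|_\infty^2 .
\]
In both cases $\xi_e\le C\tau'$. Using~\eqref{eq:psi} and $\tau'\le\sigma$, we obtain in both cases
\[
|X_e|\le C\xi_e|v|_e,\qquad\partial_eX_e\le\frac C\ell\big(\xi_e|v|_e+\chi_{j,e}+\chi_{x,e}\big).
\]

Both $h$ and $\phi$ are linear combinations of the $g^y$ whose coefficients have bounded $1$-norm. For $h$ this is~\eqref{eq:split}. For $\phi$ the coefficient vector is $KG^*\nu$, and $\|KG^*\nu\|_1\le\Gamma\|\nu\|_1$ because $KG^*$ is the transpose of $G^*K$. So Lemma~\ref{lem:green}(i) and (ii) give $\sum_ep_e\xi_e|v|_e|v^i|_e\le C$ and $\sum_ep_e\xi_e|v|_e\le C\sqrt\ell$. This proves~\eqref{eq:X}.

\medskip\noindent\emph{Step 5: the statistics are small.}
Let $F$ be plus or minus the real or imaginary part of a statistic. We apply Lemma~\ref{lem:stein} with $\theta=24\ell$, taking for $\mathcal Y$ all controls together with $3-F/\eps$. Then $\mathcal S=\mathcal G_2\cap\{F\ge\eps\}$. By~\eqref{eq:tame}, each $Y\in\mathcal Y$ satisfies, for some indices $i,y$,
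\[
\theta\,\partial_eY\le C\eps^2|v^i|_e+C\eps^{-4}\ell(\chi_{i,e}+\chi_{y,e})\le\eps^{-5}.
\]
In particular $\partial_eY\le1/2$, and
\[
e^{\theta\partial_eY}-1\le C\eps^2|v^i|_e+C\eps^{-4}e^{\eps^{-5}}\ell\,(\chi_{i,e}+\chi_{y,e}).
\]
By~\eqref{eq:X}, the sum in~\eqref{eq:stein} is at most
\[
C\ell^{-1/2}+C\eps^2+C\tau'\ell\,\eps^{-4}e^{\eps^{-5}}=O(\eps^2),
\]
which is below $\eps/4$. As $|\mathcal Y|=O(n^2)$, we get $\PP(\mathcal G_1\cap\{F\ge2\eps\})=O(n^{-10})$.

The same bound holds for each $A^{(m)}$, which also has independent entries with means $p_e$. There are $O(n^2)$ statistics and $O(n^2)$ values of $m$. So with probability $1-O(n^{-6})$, for every $m$,
\begin{equation}\label{eq:impl}
A^{(m)}\in\mathcal G_1\quad\Longrightarrow\quad\text{all statistics at $A^{(m)}$ have modulus at most }4\eps .
\end{equation}

\medskip\noindent\emph{Step 6: continuity.}
Assume $\mathcal D$ and~\eqref{eq:impl}. We show by induction that the vector controls at $A^{(m)}$ are at most $1/2$. At $A^{(0)}=A^*$ all statistics vanish, so Step 2 applies. Suppose the claim holds for $m$. By Step 3, $H$ is invertible along the segment from $A^{(m)}$ to $A^{(m+1)}$, and the vector controls change by $o(1)$. Hence $A^{(m+1)}\in\mathcal G_1$, and~\eqref{eq:impl} and Step 2 give the claim for $m+1$.

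At the last step we obtain $A\in\mathcal G_1$ and $|F_{x,0}|\le4\eps$ for $0\le x\le n$. This is (ii) for the given $\zeta$. For $\zeta=1$ we have joined $L^*-sI$ to $L-S$ by a path of invertible symmetric matrices, so the two have the same number of negative eigenvalues.

Finally, take a union bound over an $n^{-4}$-net of the unit circle that contains $1$. At a net point, $\|GS\|_\infty\le Cn^2$ by~\eqref{eq:G}, and $\|sG^*\|_\infty\le\Gamma$. By a Neumann series, moving $\zeta$ by $n^{-4}$ preserves invertibility and changes $v$ and $v^*$ by $O(n^{-2})$ in the maximum norm.
\end{proof}

\subsection{Proofs for Section~\ref{s:global}}

Condition (B1) gives $L^*\succeq\mu(I-\Pi)$. Comparing diagonals,
\begin{equation}\label{eq:mu}
\mu(1-2/n)\le a+b,\qquad\text{and hence}\qquad a\ge(1+\delta/2)b,\quad\mu\le4a .
\end{equation}
Let $\gamma=\delta'\mu$ and $s=2b+\gamma$, where the constant $\delta'>0$ is so small that $s\le(1-\delta')\mu$. Then $L^*-sI$ has exactly two negative eigenvalues.

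\begin{lemma}\label{lem:fiedler}
Assume (B1), (B2) and $a\ge c\ell$. Then~\eqref{eq:hyp} holds. Let $N=I$, or let $N=D/d^*$ in a regular model, and suppose that $\mathcal D$ holds w.h.p.\ for the mass $S=sN$. Then w.h.p.\ $\lambda_2(L,N)<s<\lambda_3(L,N)$, the Fiedler vector can be scaled so that $z^\top u=n$, and
\begin{gather}
u_x=\frac{(Az)_x}{d_x-2bN_{xx}}+o(1)\quad\text{uniformly in }x,\label{eq:expansion}\\
L\succeq S-SJS/\tr S-(1+o(1))\,\gamma zz^\top/n.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
For $|\zeta|=1$,
\[
(L^*-\zeta sI)^{-1}=-\frac{J}{n\zeta s}+\frac{zz^\top}{n(2b-\zeta s)}+\int_0^\infty e^{\zeta st}e^{-tL^*}(I-\Pi)\,dt .
\]
Its $\infty$-norm is at most $1/s+1/\gamma+C_0/(\mu-s)\le C/s$. As $G^*K=I+(1+\zeta)sG^*$, the third condition in~\eqref{eq:hyp} holds. Let $K_\mu=L^*+\mu I$, and let $\tau_\mu$ be the largest off-diagonal entry of $K_\mu^{-1}$. The identity $K^{-1}=K_\mu^{-1}+(\mu-s)K^{-1}K_\mu^{-1}$ gives $\tau\le\tau_\mu+(\mu-s)(\tau_\mu/s+\tau/\mu)$. So $\tau\le(\mu/s)^2\tau_\mu=o(1/\ell)$, and~\eqref{eq:hyp} holds.

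Apply Theorem~\ref{thm:pencil} with $f=z$. Part (i) gives the claim about eigenvalues. We have $v^*=z/(\zeta_0-\zeta)$ with $\zeta_0=2b/s<1$. Let $u_1,u_2,\dots$ be an $S$-orthonormal eigenbasis of $(L,S)$ with $u_1$ constant. Since $u_1^\top z=0$,
\[
\hat u:=-\frac1{2\pi i}\oint_{|\zeta|=1}v\,d\zeta=s\,(u_2^\top z)\,u_2 .
\]
By part (ii), $z^\top\hat u=(1+o(1))n$, and
\[
v_x=\frac{sz_x+A_x^\top v}{d_x-\zeta S_{xx}}=\frac{sz_x+(Az)_x/(\zeta_0-\zeta)}{d_x-\zeta S_{xx}}+o(1).
\]
On $\mathcal D$ the denominator has no zero in the closed unit disc, so integrating gives~\eqref{eq:expansion} for $\hat u$. The main term is bounded, so rescaling by $1+o(1)$ preserves the estimate.

For $H=L-S$, part (ii) at $\zeta=1$ gives $z^\top H^{-1}z=-(1+o(1))n/\gamma$. Lemma~\ref{lem:inertia} with $w_1=\ones$ and $w_2=H^{-1}z$ now gives~\eqref{eq:second}.
\end{proof}

If $Z$ is an affine function of $A$, then $Z(A^{(m)})$ is a martingale in $m$. By Doob's inequality, the Chernoff bound therefore holds along the whole path:
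\begin{equation}\label{eq:doob}
\PP\big(\min_mZ(A^{(m)})\le t\big)\le e^{\theta t}\,\E e^{-\theta Z(A)}\qquad(\theta\ge0).
\end{equation}

\begin{lemma}\label{lem:degrees}
Under (B1) and (B3) there is a constant $\eta>0$ such that w.h.p., for every $A^{(m)}$ and every $x$,
\[
\din(x)-\dout(x)\ge2\eta a_x,\qquad d_x-2b\ge2\eta a_x,\qquad d_x\le6a_x .
\]
\end{lemma}

\begin{proof}
Let $Z$ be $\din(x)-\dout(x)$ or $d_x-2b$. Because $e^{-\theta}+2\theta\le e^\theta$ for $\theta\ge0$, in both cases
\[
\log\E e^{-\theta Z}\le a_x(e^{-\theta}-1)+b(e^\theta-1).
\]
Take $e^\theta=\min\{\sqrt{a_x/b},T\}$ for a large constant $T$. The right side is then at most $-(1-2/T)(\sqrt{a_x}-\sqrt b)^2$. By~\eqref{eq:mu} and (B3), $(\sqrt{a_x}-\sqrt b)^2\ge\max\{ca_x,(1+\delta)\ell\}$. For $T$ large and then $\eta$ small, \eqref{eq:doob} bounds the failure probability at $x$ by $n^{-1-\delta/2}$. For the last inequality, take $Z=-d_x$ and $\theta=1$, which gives failure probability at most $e^{-2a_x}\le n^{-2}$. A union bound over $x$ finishes the proof.
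\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Decrease $\delta'$ so that $\gamma\le\eta a$. We have $k_x=\Theta(a_x)$, and $1-s/d^*\ge\delta'/2$ in a regular model. So by Lemma~\ref{lem:degrees}, $\mathcal D$ holds w.h.p.\ for a small constant $\kappa$ for each mass in the table of Section~\ref{s:pencil}, the second being used only in a regular model.

\medskip\noindent\emph{Output of the algorithms.}
Since $z_x(Az)_x=\din(x)-\dout(x)$, formula~\eqref{eq:expansion} gives $z_xu_x\ge\eta/3-o(1)$ for all $x$. So the output is $z$.

\medskip\noindent\emph{Ratio cut.}
Take $1$-norms in~\eqref{eq:split}, with $\mu$ in place of $s$. This gives $1/\mu\le1/(a+b+\mu)+n\tau_\mu$, so $n\mu\to\infty$ by~\eqref{eq:mu} and (B2). The variable $\hat\lambda=4\cut(V_1)/n$ has mean $2b$ and variance at most $8b/n$. Hence w.h.p.\ $\hat\lambda=2b+o(\gamma)$, that is, $s=\hat\lambda+(1+o(1))\gamma$. Inequality~\eqref{eq:second} with $S=sI$ now gives~\eqref{eq:C2} with $\gamma_2=s-\hat\lambda$.

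Next apply Theorem~\ref{thm:pencil} with $S=2\Dout+\gamma I$, $f=\ones$ and $\zeta=1$. The matrix $H=L-S$ has exactly two negative eigenvalues, and $\ones^\top H^{-1}\ones=-(1+o(1))n/s$. Moreover $Hz=-\gamma z$ exactly. Lemma~\ref{lem:inertia} with $w_1=z$ and $w_2=H^{-1}\ones$ gives
\begin{equation}\label{eq:first}
L-2\Dout\succeq\gamma(I-zz^\top/n)-\big(\hat\lambda+(1+o(1))\gamma\big)J/n .
\end{equation}
This implies~\eqref{eq:C1} with $\gamma_1=\gamma$, and (i) follows.

\medskip\noindent\emph{Normalized cut.}
Let the model be regular, and put $t_0=|d^\top z|/\vol$. We have $\E|d_x-d^*|\le\sqrt{d^*}$ and $\E(d^\top z)^2\le2na$. So w.h.p.
\[
\vol=(1+o(1))nd^*,\qquad\|d/\vol-\ones/n\|_1=o(1),\qquad t_0^2=o(1/n).
\]
In particular $\NCut(z)=(2b+o(\gamma))/d^*$. Let $f\ne\pm z$ be a partition, with $t$, $t_D$ and $m$ as before. Put $\varphi=1-m$, so that $\varphi\ge\max\{t,2/n\}$. Let $\eta'>0$ be a small constant.

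Suppose first that $t\ge1-\eta'$, and let $W$ be the smaller side. Then $nm^2\le n(1-t)^2\le2\eta'|W|$. All degrees are $\Theta(d^*)$, so $\vol\cdot(1-t_D^2)\ge cd^*|W|$. By~\eqref{eq:second} with $S=sD/d^*$,
\[
\NCut(f)\ge\frac s{d^*}-\frac{2\gamma nm^2}{\vol\cdot(1-t_D^2)}\ge\frac{2b+\gamma-C\eta'\gamma}{d^*}.
\]
This exceeds $\NCut(z)$ once $\eta'$ is small enough.

Suppose next that $t\le1-\eta'$. Then $1-m^2\ge\varphi$ and $t^2\le(1-\eta')\varphi$, so~\eqref{eq:first} gives
\[
f^\top Lf/n\ge\hat\lambda(1-t^2)+\gamma\eta'\varphi/2 .
\]
On the other hand, $|t-t_D|=o(1)$ uniformly in $f$. So $t^2-t_D^2\le2t|t-t_D|=o(\varphi)$, and also $t_0^2=o(\varphi)$. Since $\hat\lambda=O(\gamma)$,
\[
\hat\lambda\,\frac{1-t_D^2}{1-t_0^2}\le\hat\lambda(1-t^2)+o(\gamma\varphi)<f^\top Lf/n .
\]
This says that $\NCut(z)<\NCut(f)$.
\end{proof}

\subsection{Proofs for Section~\ref{s:sharp}}

Theorem~\ref{thm:sharp}(i) follows from Theorem~\ref{thm:general} and the first example of Section~\ref{s:ex}. Part (ii) follows from Lemmas~\ref{lem:local} and~\ref{lem:small} below. Throughout, $\alpha>\beta>0$, $\alpha+\beta>2$ and $\sqrt\alpha-\sqrt\beta<\sqrt2$.

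We plant a vertex whose vote is decided by one edge, and we slightly weaken its neighbors on the winning side. Let $j=\lfloor\sqrt{ab}\rfloor$ and $\vartheta=\ell^{-3/4}$. From a sample $A'$ of the block model, construct $A$ as follows.
\begin{enumerate}[1.]
\item Pick $x\in V_1$ uniformly and delete its edges.
\item Join $x$ to uniformly random sets $U_1\subset V_1\setminus\{x\}$ and $U_2\subset V_2$ of sizes $j+1$ and $j$.
\item Add each absent edge between $U_1$ and $V_2$ independently with probability $\vartheta q/(1-q)$. Call these edges \emph{extra}.
\end{enumerate}

\begin{lemma}\label{lem:plant}
The total variation distance between the law of $A$ and the block model is $o(1)$.
\end{lemma}

\begin{proof}
Probabilities in this proof refer to the block model. Let $\mathcal M_x=\{\din(x)=j+1,\ \dout(x)=j\}$. By Stirling's formula,
\[
\pi:=\PP(\mathcal M_x)=n^{-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}\ge n^{-1+c}.
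\]
The density of the law of $A$ is $\frac2n\sum_{x\in V_1}Z_x$, where
\[
Z_x=\frac{1_{\mathcal M_x}}\pi\prod_{y\in V_1,\,y\sim x}R_y,\qquad R_y=(1+\vartheta)^{\dout(y)}\Big(1-\frac{\vartheta q}{1-q}\Big)^{n/2-\dout(y)} .
\]
The $R_y$, $y\in V_1$, are independent of one another and of the edges inside $V_1$. They satisfy $\E R_y=1$ and $\E R_y^2\le e^{2b\vartheta^2}$. Hence $\E Z_x=1$ and $\E Z_x^2\le e^{C\sqrt\ell}/\pi=o(n)$.

For $x\ne x'$, the rows of $x$ and $x'$ share only one entry. Conditioning on that entry multiplies $\pi$ by $1+o(1)$ if it is $0$, and by $O(1)$ if it is $1$. So $\PP(\mathcal M_x\cap\mathcal M_{x'})=(1+o(1))\pi^2$. Given this event, the probability that $x$ and $x'$ are adjacent or have a common neighbor is $O(\ell^2/n)$. Now condition on the two rows. The product of the factors $R_y$ in $Z_xZ_{x'}$ has expectation at most $e^{C\sqrt\ell}$ in that exceptional case, and expectation $1$ otherwise. Thus $\E Z_xZ_{x'}\le1+o(1)$, and the density has variance $o(1)$.
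\end{proof}

\begin{lemma}\label{lem:local}
Let $N=D/d^*$, or let $N=I$ and assume $\mathcal I(\beta)>1$. Then w.h.p.\ moving a single vertex strictly lowers both the ratio cut and the normalized cut of the partition returned by spectral clustering.
\end{lemma}

\begin{proof}
\emph{Typical graphs.}
Conditions (B1) and (B2) hold as in Section~\ref{s:ex}. By~\eqref{eq:doob}, for $t<(\alpha+\beta)/2$, the probability that a given degree drops below $t\ell$ along the path $A^{(m)}$ is at most $n^{-\mathcal I(t)+o(1)}$. Choose $t$ with $\mathcal I(t)>1$: slightly above $\beta$ if $N=I$, and slightly above $0$ otherwise. Also by~\eqref{eq:doob}, all degrees stay below $C\ell$ w.h.p. So $\mathcal D$ holds w.h.p.\ for $S=sN$, once $\delta'$ and $\kappa$ are small.

Let $(\lambda,u)$ be the Fiedler pair of a block model graph, with $z^\top u=n$. By Lemmas~\ref{lem:fiedler} and~\ref{lem:LR} and Chebyshev's inequality, w.h.p.:
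\begin{enumerate}[(T1)]
\item $\lambda<s<\lambda_3(L,N)$, and $c\ell\le d_y-\lambda N_{yy}\le d_y\le C\ell$ for all $y$;
\item $\|A-A^*\|\le C\sqrt\ell$ and $|d^\top z|\le\ell\sqrt n$;
\item $\|u\|_\infty\le C$, and $|u_y-z_y|\le1/4$ for all but at most $n^{1-c}$ \emph{exceptional} vertices.
\end{enumerate}
For (T3), note that by~\eqref{eq:expansion} a vertex is exceptional only if $\din$ or $\dout$ deviates from its mean by a constant multiple of $\ell$. This has polynomially small probability. Call a graph with these properties \emph{typical}.

For a typical graph, let $z^\top u'=n$ and $\lambda'=2b+o(\ell)$, and suppose that $r=(L-\lambda'N)u'$ has norm $o(\ell\sqrt n)$. In Lemma~\ref{lem:DK} we then have $g\ge c\ell$ and $|\theta-1|\le\|w\|/\sqrt n$. Therefore
\begin{equation}\label{eq:res}
\|u-u'\|\le C\|r\|/\ell,\qquad|\lambda-\lambda'|\le C\|r\|/\sqrt n .
\end{equation}
By (T2), $\|d-d^*\ones\|\le C\sqrt{n\ell}$, so the pair $(\lambda',u')=(2b,z)$ has $\|r\|\le C\sqrt{n\ell}$. This gives the first two of the bounds
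\begin{equation}\label{eq:l2}
\lambda=2b+O(\sqrt\ell),\qquad\|u-z\|^2\le Cn/\ell,\qquad\Big|\sum_{y\in V_i}(u_y-z_y)\Big|\le Cn/\ell .
\end{equation}
For the third, each of the two sums equals $\ones^\top u/2$, because $z^\top u=n$. Since $\ones^\top Nu=0$, we have $\ones^\top u=\ones^\top(I-N)z+\ones^\top(I-N)(u-z)=O(n/\ell)$.

\medskip\noindent\emph{The planted vertex.}
By Lemma~\ref{lem:plant} it suffices to prove the statement for the planted graph $A$, and both $A$ and $A'$ are typical w.h.p. Let $(\lambda,u)$ and $(\lambda',u')$ be their Fiedler pairs, and let $U=U_1\cup U_2$. Given $A'$, w.h.p.\ the following hold. Each $y\in U_1$ receives $\Theta(\ell^{1/4})$ extra edges. The endpoints of these edges in $V_2$ are distinct. None of these endpoints, and no vertex of $U$, is exceptional for $A'$. Moreover, by~\eqref{eq:l2}, the sum $\sum_{y\in U}(u'_y-z_y)$ has conditional mean $O(1)$ and variance $O(1)$. Since $\sum_{y\in U}z_y=1$, w.h.p.
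\begin{equation}\label{eq:before}
\sum_{y\in U}u'_y\le\ell^{1/8}.
\end{equation}

The residual $r=(L-\lambda'N)u'$ comes only from the changed edges. It is $O(\ell)$ at $x$, $O(\ell^{1/4})$ on $U_1$, $O(1)$ at $O(\ell^{5/4})$ further vertices, and zero elsewhere. So $\|r\|=O(\ell)$, and~\eqref{eq:res} gives $\|u-u'\|\le C$ and $|\lambda-\lambda'|\le C\ell/\sqrt n$.

An extra edge from $y\in U_1$ to $w\in V_2$ contributes $u'_y-u'_w$ to $r_y$ if $N=I$, and $(1-\lambda'/d^*)u'_y-u'_w$ otherwise. Both are at least $3/4$. Thus $r_y\ge c\ell^{1/4}$ on $U_1$, while $r_y=O(1)$ on $U_2$. The equation $(L-\lambda N)(u-u')=-r+(\lambda-\lambda')Nu'$ reads
\[
(d_y-\lambda N_{yy})(u_y-u_y')=(A(u-u'))_y-r_y+o(1).
\]
By (T2) and the bound $\|A^*_y\|\le C\ell/\sqrt n$, the restriction of $A(u-u')$ to $U$ has norm $O(\sqrt\ell)$, and hence $1$-norm $O(\ell)$. With (T1) we conclude that
\[
\max_{y\in U}|u_y-u_y'|=O(\ell^{-1/2}),\qquad\sum_{y\in U}(u_y-u_y')\le C-c\ell^{1/4}.
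\]
The first bound shows that $u_y$ has the sign of $z_y$ on $U$. The second, with~\eqref{eq:before}, shows that $(d_x-\lambda N_{xx})u_x=\sum_{y\in U}u_y<0$.

So $x$ is placed on the negative side, although $j+1$ of its $2j+1$ neighbors are on the positive side. Moving $x$ lowers the cut by one, which is a relative change of at least $c/(n\ell)$. By (T2) and (T3), the two sides differ by $O(n^{1-c})$ in size and by $O(n^{1-c}\ell)$ in volume. The move therefore changes the product of the sizes, and the product of the volumes, by a relative amount $O(n^{-1-c})$. Both objectives decrease.
\end{proof}

\begin{lemma}\label{lem:small}
If $\mathcal I(\beta)<1$, then w.h.p.\ unnormalized spectral clustering does not minimize the ratio cut.
\end{lemma}

\begin{proof}
Since $\mathcal I(0)>1$, w.h.p.\ all degrees lie in $[1,C\ell]$, and we can fix $t\in(0,\beta)$ with $1/2<\mathcal I(t)<1$. A given vertex has degree $\lfloor t\ell\rfloor$ with probability $n^{-\mathcal I(t)+o(1)}$. Two such events are asymptotically independent, as in Lemma~\ref{lem:plant}. By the second moment method such a vertex exists w.h.p., so the minimum ratio cut is at most $(t+o(1))\ell$.

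Let $x$ have minimum degree and let $y$ be a neighbor of $x$. The test vector $\ee_x+\ee_y/d_y$ gives $\lambda_2(L)\le(d_x-1/d_y)/(1-4/n)<d_x$. Hence for every vertex $w$, the sum $\sum_{w'\sim w}u_{w'}=(d_w-\lambda_2)u_w$ has the same sign as $u_w$. So every vertex has a neighbor on its own side of the output. In particular, the smaller side $W$ spans at least $|W|/2$ edges.

It remains to show that w.h.p.\ no set $W$ of size $k\le n/2$ spans $k/2$ edges and has ratio cut at most $(t+o(1))\ell$. For $k\ge n/\ell$ we use $\E\cut(W)\ge\beta\ell k(n-k)/n$. The Chernoff bound gives probability at most $e^{-c\ell k}$, and there are at most $(e\ell)^k$ sets.

For $k<n/\ell$ we have $\E\cut(W)=(\frac{\alpha+\beta}2-o(1))\ell k$, so the cut is this small with probability at most $n^{-(\mathcal I(t)-o(1))k}$. Independently, $W$ spans at least $k/2$ edges with probability at most $(ekp)^{k/2}$. The expected number of such sets is thus at most
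\[
\sum_{1\le k<n/\ell}(en/k)^k(ekp)^{k/2}n^{-(\mathcal I(t)-o(1))k}\le\sum_{k\ge1}n^{(1/2-\mathcal I(t)+o(1))k}=o(1).\qedhere
\]
\end{proof}

\end{document}
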